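\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\smCE}{smCE}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\gap}{\widehat{\mathrm{Gap}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}

\title{Probability Bounding with Many Classes:\\
Optimal Calibration Guarantees via the Post-Processing Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability bounding (PB) recalibrates a classifier by learning a lower bound $a$ and an upper bound $b$ on its output probabilities.
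For two classes, Atarashi, Oyama, Arai, and Kashima bounded the squared smooth calibration error of PB by half of its empirical post-processing gap plus a remainder of order at least $N^{-1/2}$, where $N$ is the validation sample size.
We prove this inequality for every number of classes $K$, with remainder $O((\log N/N)^{2/3})$.
The constant is universal, and the inequality holds for all $(a,b)$ simultaneously.
The factor $\log N$ can be replaced by $\log(1/a)$, and by $\log K$ when $b\ge1/2$.
If the coefficient one half is increased by any fixed amount, the exponent $2/3$ becomes $1$.
We show that both exponents are optimal and that, with coefficient one half, the factors $\log N$ and $\log(1/a)$ are also necessary in the worst case over $K$.
\end{abstract}

\section{Introduction}

The probabilities reported by an accurate classifier often disagree with the observed label frequencies~\cite{guo}.
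Post-hoc calibration corrects them by fitting a few parameters on a validation set.
Atarashi et al.~\cite{pb} introduced one such method, \textbf{probability bounding} (PB), which confines every output probability to a learned interval $[a,b]$.

Their calibration guarantee lets the same validation set certify the result.
It involves the \emph{empirical post-processing gap} $\gap$, the largest decrease in validation cross-entropy that a bounded Lipschitz update of the logits can achieve~\cite{when}.
For binary labels and the fitted bounds $(\hat a,\hat b)$, they proved that the smooth calibration error satisfies
\begin{equation}
\smCE^2\le\frac12\gap+\frac1{\sqrt N}\left(42B+144+(B+2)\sqrt{\frac{\log(2^{k+2}/\delta)}2}\right)
\label{eq:source}
\end{equation}
with probability at least $1-\delta$, where $k=\lceil\log_2(1/\max\{\hat a,1-\hat b\})\rceil$ and $B=\log(2^k-1)$.

However, PB is mainly used with many classes.
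Both~\eqref{eq:source} and the sharper binary bounds that follow from Futami and Nitanda~\cite{fn} rely on uniform convergence over Lipschitz functions of the prediction.
With $K$ classes, these functions have $K-1$ arguments, and their metric entropy is exponential in $K$.
Indeed, testing multiclass smooth calibration takes exponentially many samples~\cite{ghr}.

In this paper, we show that the guarantee nevertheless holds for all $K$, with a smaller remainder that is bounded independently of $K$.
Only one direction of convergence is needed: it suffices that \emph{one} update which helps on the population also helps on the sample.
This update varies with $(a,b)$, and we control the variation in two steps.
We first show that a small gap confines the PB predictor to a few small sets that do not depend on the sample.
On these sets, we then select the update by a strongly concave problem, which makes it stable enough for chaining.

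Our contributions are the following.
\begin{itemize}
\item We extend~\eqref{eq:source} to all $K$ and to every way of choosing the bounds, and we reduce its remainder to $O((L/N)^{2/3})$ with $L\le\log(N/\delta)$ (Theorem~\ref{thm:upper}).
\item We obtain the remainder $O(L/(\eps N))$ when the coefficient $1/2$ is replaced by $(1+\eps)/2$.
\item We prove lower bounds (Theorem~\ref{thm:lower}). For coefficient $1/2$, they determine the optimal simultaneous remainder as a function of $N$, $\delta$, and the smallest permitted $a$ (Corollary~\ref{cor:sharp}).
\end{itemize}

\paragraph{Notation.}
Let $\Delta^K$ be the set of probability vectors on $[K]=\{1,\dots,K\}$.
We write $\osc(v)=\max_iv_i-\min_iv_i$, $\TV(p,q)=\|p-q\|_1/2$, and $\clip(t,a,b)=\max\{a,\min\{t,b\}\}$.
Note that $|\langle v,p-q\rangle|\le\osc(v)\TV(p,q)$ for $p,q\in\Delta^K$.
Logarithms and exponentials act on vectors coordinatewise.
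The letters $C$ and $c$ denote positive universal constants whose values may change between occurrences.

\section{Problem Setting}

\paragraph{Classification problem.}
Let $\cD$ be a distribution on $\mathcal X\times[K]$ with $K\ge2$, and let $g:\mathcal X\to\real^K$ be a fixed measurable logit function.
The validation set consists of $N\ge2$ independent draws from $\cD$.
We write $P$ for expectation under $\cD$ and $P_N$ for the validation average.

\paragraph{Probability bounding.}
For $\theta=(a,b)\in[0,1/K]\times[1/K,1]$, the PB predictor~\cite{pb} is the box-constrained softmax
\[
f_\theta(x)=\argmax_{p\in\Delta^K\cap[a,b]^K}\ \langle g(x),p\rangle-\sum_ip_i\log p_i .
\]

\paragraph{Smooth calibration.}
Let $\mathcal H$ be the set of maps $\eta:\Delta^K\to\real^K$ with $\osc(\eta(p))\le1$ and $\osc(\eta(p)-\eta(q))\le\TV(p,q)$ for all $p,q$.
Define
\[
\psi_\eta(p,y)=\eta_y(p)-\langle\eta(p),p\rangle,\qquad
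\smCE_\cD(f)=\sup_{\eta\in\mathcal H}P\,\psi_\eta(f(X),Y)\in[0,1].
\]
This error tests the whole probability vector, as does the full smooth calibration error of~\cite{ghr}.
It changes by a factor of at most $4$ if one instead requires each coordinate of $\eta$ to be bounded by $1$ and $1$-Lipschitz in $\ell_1$.

\paragraph{Post-processing gap.}
Let $\mathcal U$ be the set of maps $u$ from positive probability vectors to $\real^K$ with $\osc(u(p))\le4$ and $\osc(u(p)-u(q))\le\osc(\log p-\log q)$.
Adding $u(p)$ to the logits of $p$ decreases the cross-entropy at label $y$ by
\[
G_u(p,y)=u_y(p)-\log\sum_ip_ie^{u_i(p)}.
\]
The empirical post-processing gap is
\[
\gap(\theta)=\sup_{u\in\mathcal U}P_N\,G_u(f_\theta(X),Y)\ge0 .
\]
For $K=2$, only $\eta_1-\eta_2$ and $u_1-u_2$ matter.
The former is a $1$-Lipschitz function of $p_1$ into $[-1,1]$, and the latter is a $1$-Lipschitz function of the scalar logit into $[-4,4]$.
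Thus both definitions reduce exactly to those in~\eqref{eq:source}.

\section{Theoretical Analysis of PB}

\subsection{Calibration Error Analysis}

For $\eps\in[0,1]$ and $\theta=(a,b)$, put
\[
R_\eps(t)=\min\{t/\eps,\ t^{2/3}\},\qquad
M_\theta=\begin{cases}K,&b\ge1/2,\\ 1/a,&b<1/2,\end{cases}
\]
where division by zero gives $\infty$.
Since $a\le1/K$, we always have $M_\theta\le1/a$.
All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property.
For all $K$, $N$, $g$, $\cD$, $\delta\in(0,1)$, and $\eps\in[0,1]$, with probability at least $1-\delta$, every $\theta$ satisfies
\[
\smCE_\cD(f_\theta)^2\le\frac{1+\eps}2\,\gap(\theta)+C\,R_\eps\!\left(\frac{L_\theta}N\right),
\qquad L_\theta=\log\frac{\min\{M_\theta,N\}}\delta .
\]
\end{theorem}

The choices $\eps=0$ and $\eps=1$ give, respectively,
\[
\smCE_\cD(f_\theta)^2\le\frac12\gap(\theta)+C\left(\frac{L_\theta}N\right)^{2/3}
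\quad\text{and}\quad
\smCE_\cD(f_\theta)\le\sqrt{\gap(\theta)}+C\sqrt{\frac{L_\theta}N}.
\]
For $K=2$, we have $L_\theta=\log(2/\delta)$, so the first inequality improves the exponent in~\eqref{eq:source} and removes the dependence on the fitted bounds.
For general $K$, the case $b\ge1/2$ contains the range $b>1/2$ in which PB is guaranteed to preserve the top prediction~\cite{pb}.
There, $L_\theta\le\log(K/\delta)$.

\begin{remark}
Because the theorem is simultaneous in $\theta$, it covers the cross-entropy minimizer in~\eqref{eq:source}, other losses, and inexact optimization.
\end{remark}

\begin{remark}
The theorem is consistent with the exponential lower bound for testing~\cite{ghr}.
It says that a small empirical gap can be trusted.
When $K$ is large, a calibrated predictor may still have a large empirical gap.
\end{remark}

\subsection{Optimality of the Remainder}

We next show that the trade-off $R_\eps$ and the logarithmic factor both occur.

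\begin{theorem}\label{thm:lower}
There are universal constants $c>0$, $\delta_0\in(0,1/2)$, and $K_0$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $K=2$, $\delta\le\delta_0$, $N\ge\log(1/\delta)/c$, and $\eps\in[0,1]$.
For some $g$ and $\cD$, with probability greater than $\delta$, every $\theta$ satisfies
\[
\smCE_\cD(f_\theta)^2\ge\frac{1+\eps}2\gap(\theta)+c\,R_\eps\!\left(\frac{\log(1/\delta)}N\right).
\]
\item[(ii)] Let $K\ge K_0$ be a power of two, $N\ge K^{13}$, and $\eps\in[0,K^{-4}]$.
For some $g$ and $\cD$, with probability at least $1/2$, some $\theta$ with $a\ge1/(2K)$ satisfies
\[
\smCE_\cD(f_\theta)^2\ge\frac{1+\eps}2\gap(\theta)+c\,R_\eps\!\left(\frac{\log K}N\right).
\]
\end{enumerate}
\end{theorem}

Let $\mathrm{Rem}(a_0,N,\delta)$ be the infimum of the numbers $R$ such that, for all $K$, $g$, and $\cD$, with probability at least $1-\delta$, every $\theta$ with $a\ge a_0$ satisfies $\smCE_\cD(f_\theta)^2\le\gap(\theta)/2+R$.

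\begin{corollary}\label{cor:sharp}
For $a_0\in[0,1/2]$, $\delta\le\delta_0$, and $N\ge\log(1/\delta)/c$, up to universal constant factors,
\[
\mathrm{Rem}(a_0,N,\delta)\asymp\left(\frac{\log(\min\{1/a_0,N\}/\delta)}N\right)^{2/3}.
\]
\end{corollary}

\begin{remark}
Part (i) applies in particular to the cross-entropy minimizer.
In part (ii), $\theta$ is the member of a fixed finite list with the smallest empirical gap.
We do not claim that the logarithmic factor is necessary for the cross-entropy minimizer, or for constant $\eps$.
\end{remark}

\section{Related Work}

\subsection{Smooth Calibration and the Post-Processing Gap}

Smooth calibration originates with Kakade and Foster~\cite{kf}.
It is closely related to the distance from calibration~\cite{unify} and yields guarantees for downstream losses~\cite{gstt}.
B{\l}asiok et al.~\cite{when} introduced the post-processing gap and proved the binary population inequality with the optimal coefficient $1/2$.
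Nakkiran et al.~\cite{nak} gave multiclass population versions.
Our passage from a test function to a logit update is the argument of these two papers.
The fourth-order term that we retain is of the kind known from refinements of Pinsker's inequality~\cite{kullback}.

\subsection{Finite-Sample Guarantees}

Futami and Nitanda~\cite{fn} proved uniform convergence of the binary smooth calibration error, and Fujisawa and Futami~\cite{ff} analyzed regularized risk minimization.
Applied to clipped sigmoids and combined with~\cite{when}, the covering bound of~\cite{fn} gives $\smCE\le(\gap/2)^{1/2}+C(\log(2/\delta)/N)^{1/2}$.
Hence the case $K=2$ of Theorem~\ref{thm:upper} can also be obtained from their work and Lemma~\ref{lem:gain}.
The case $K\ge3$ and the lower bounds are the main new content.

Several of our tools are classical.
Evaluating a sample objective at a population optimizer is a standard source of one-sided bounds in stochastic programming~\cite{mmw}.
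Square-root stability of optimizers under quadratic growth is treated in~\cite{bs}, and our concave problem is Kelly's log-optimal betting problem~\cite{kelly}.
For concentration inequalities and chaining, see~\cite{blm}.

\section{Conclusion}

The empirical post-processing gap certifies the smooth calibration of PB for any number of classes, at a rate that is bounded independently of that number.
With the coefficient $1/2$ of~\eqref{eq:source}, we determined the worst-case simultaneous remainder up to universal constants, which we have not optimized.
It remains open whether $\log\min\{M_\theta,N\}$ can be removed when $\eps$ is constant.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Preliminary}

The first assertion below is a form of the KKT description in~\cite{pb}.

\begin{lemma}\label{lem:clip}
Let $w=\exp g(x)$. Then $f_\theta(x)_i=\clip(\lambda w_i,a,b)$ for any $\lambda>0$ that makes these numbers sum to one, and such a $\lambda$ exists.
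Moreover, for $\theta'=(a',b')$,
\begin{equation}
\TV(f_\theta(x),f_{\theta'}(x))\le K|a-a'|+|\log(b/b')|.
\label{eq:lip}
\end{equation}
\end{lemma}
\begin{proof}
The sum is continuous in $\lambda$, is at most one for small $\lambda$, and equals $Kb\ge1$ for large $\lambda$.
For the resulting vector $p$, the number $\log(\lambda w_i/p_i)$ is negative only if $p_i=a$ and positive only if $p_i=b$.
These are the KKT conditions.

For~\eqref{eq:lip}, increase one bound at a time, and let $p'$ and $\lambda'$ correspond to the new bounds.
If $\lambda'\ge\lambda$, then $p'\ge p$ coordinatewise, so $p'=p$.
Otherwise, $p'_i-p_i\le a'-a$ when $a$ increases, and $p'_i-p_i\le(1-b/b')p'_i$ when $b$ increases.
Sum the positive parts.
\end{proof}

The curve $p(t)=\mathrm{Softmax}(z+tv)$ has speed $\frac12\sum_ip_i(t)|v_i-\langle v,p(t)\rangle|\le\osc(v)/4$ in total variation. Therefore,
\begin{equation}
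\TV(p,q)\le\osc(\log p-\log q)/4 .
\label{eq:tv}
\end{equation}

\begin{lemma}\label{lem:gain}
If $\osc(v)\le s\le4$, then $\log\sum_ip_ie^{v_i}\le\langle v,p\rangle+s^2/8-cs^4$.
Consequently, there is a universal $c_0\in(0,1]$ with the following property.
If $Q\in\{P,P_N\}$, $\eta\in\mathcal H$, and $\sigma=Q\psi_\eta(f_\theta(X),Y)\ge0$, then $u=4\sigma\eta$ belongs to $\mathcal U$ and
\[
\tfrac12\,Q\,G_u(f_\theta(X),Y)\ge\sigma^2+c_0\sigma^4 .
\]
\end{lemma}
\begin{proof}
By convexity, we may replace the law of $v_i$, $i\sim p$, by the law with the same mean on the endpoints of an enclosing interval of length $s$.
If this law is not a point mass, then for some $t_0\in\real$ its centered log-moment generating function at $1$ equals
\[
\frac14\int_0^s(s-t)\left(1-\tanh^2\frac{t+t_0}2\right)dt .
\]
A subset of $[0,s/2]$ of measure at least $s/4$ satisfies $|t+t_0|\ge s/8$.
The integral is thus at most $s^2/8-(s^2/32)\tanh^2(s/16)\le s^2/8-cs^4$.
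Point masses follow by continuity.
Finally, $u\in\mathcal U$ by~\eqref{eq:tv} and $\sigma\le1$, and taking $s=4\sigma$ gives $QG_u\ge4\sigma^2-2\sigma^2+c(4\sigma)^4$.
\end{proof}

Write $\sigma(\theta)=\smCE_\cD(f_\theta)$ and $d(\theta,\theta')=P\,\TV(f_\theta(X),f_{\theta'}(X))$.
Let $\sigma_N$ and $d_N$ be their counterparts under $P_N$.
The suprema defining $\sigma$ and $\sigma_N$ are attained, by the Arzel\`a--Ascoli theorem after normalizing $\eta_1=0$.
Let $T_j(p)$ be the sum of the $j$ largest coordinates of $p$, and put $\tau_j(\theta)=P\,T_j(f_\theta(X))$.
The function $T_j$ is $1$-Lipschitz in total variation, and $\tau_0=0$, $\tau_K=1$.

We work on one \emph{region} $\Theta$ at a time, each with an associated number $M\ge2$:
\begin{itemize}
\item[(R1)] $\Theta=\{b\ge1/2\}$ and $M=K$;
\item[(R2)] $\Theta=\{a\ge1/M\}$ for some $M\ge K$;
\item[(R3)] $\Theta=\{b\ge1/(9N)\}$ and $M=N$.
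\end{itemize}
Put $L=\log(M/\delta)\ge\log2$ and $\gamma=\sqrt{L/N}$.
In the coordinates $(Ka,\log b)$, every region is a rectangle in $[0,1]\times[-\log(9M),0]$.
By~\eqref{eq:lip}, for each $\zeta\in(0,1]$,
\begin{equation}
\Theta\text{ has a $\zeta$-net of size at most $(M/\zeta)^C$ for the distance }\sup_x\TV(f_\theta(x),f_{\theta'}(x)).
\label{eq:net}
\end{equation}
Nets are always subsets of the set being covered.

Suppose that a class of $[0,1]$-valued functions has sup-norm covering numbers at most $(M/\zeta)^C$.
Dudley's bound and the bounded differences inequality~\cite{blm} then give $|P_N-P|\le C\gamma$ uniformly on the class, with probability at least $1-\delta$.
Hence there is an event $E$ of probability at least $1-\delta$ on which, for all $\theta,\theta'\in\Theta$,
\begin{align}
|d_N(\theta,\theta')-d(\theta,\theta')|&\le C\gamma,\label{eq:E1}\\
\max_j|P_NT_j(f_\theta(X))-\tau_j(\theta)|&\le C\gamma\qquad\text{in (R1) and (R2)}.\label{eq:E2}
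\end{align}
The second line uses $K\le M$.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

We use two lemmas, which are proved afterwards.
The first locates the parameters with a small gap.
Its point is that the size of the net does not depend on $r$.

\begin{lemma}\label{lem:local}
For each $r\in[\gamma,1]$, there is a nonrandom set $\Theta(r)\subseteq\Theta$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\zeta\in(0,1]$, it has a $\zeta r$-net for $d$ of size at most $(M/\zeta)^C$.
\item[(b)] On $E$, outside an event of probability at most $2Me^{-8Nr^2}$, it contains every $\theta\in\Theta$ with $\gap(\theta)\le8r^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $r\in[\gamma,1/64]$ and $\delta'\in(0,\delta]$, and suppose that $\gamma'=\sqrt{\log(M/\delta')/N}\le1/2$.
On $E$, outside an event of probability at most $\delta'$, every $\theta\in\Theta(r)$ with $\sigma(\theta)\le2r$ satisfies
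\[
\tfrac12\gap(\theta)\ge\sigma(\theta)^2+c_0\sigma(\theta)^4-Cr\gamma' .
\]
\end{lemma}

\begin{proposition}\label{prop:region}
For each region, with probability at least $1-6\delta$, every $\theta\in\Theta$ satisfies
$\sigma(\theta)^2\le\frac{1+\eps}2\gap(\theta)+CR_\eps(\gamma^2)$.
\end{proposition}
\begin{proof}
Since $\sigma\le1$, we may assume that $\gamma$ is below a small universal constant.
Put $r_*=\min\{\gamma/\eps,\gamma^{1/3}\}\in[\gamma,1]$ and $R=r_*\gamma=R_\eps(\gamma^2)$.
Then
\begin{equation}
\gamma^2\le R\le\eps r_*^2+r_*^4 .
\label{eq:R}
\end{equation}
In particular, the claim holds when $\sigma(\theta)\le2\gamma$.

\emph{Large errors.}
Take a $\zeta$-net from~\eqref{eq:net}, and fix a population-optimal $\eta$ at each of its points.
We have $|\psi_\eta|\le1$ and $|\psi_\eta(p,y)-\psi_\eta(q,y)|\le2\TV(p,q)$.
Hoeffding's inequality and a union bound give $\sigma_N\ge\sigma-4\zeta-C_\zeta\gamma$ on $\Theta$ with probability at least $1-\delta$, where $C_\zeta$ depends only on $\zeta$.
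Choose the constant $\zeta$, and then the upper bound on $\gamma$, sufficiently small.
Then $\sigma_N^2+c_0\sigma_N^4\ge\sigma^2$ whenever $\sigma\ge1/64$.
For these parameters, Lemma~\ref{lem:gain} with $Q=P_N$ gives $\gap/2\ge\sigma^2$.

\emph{Intermediate errors.}
Consider the integers $m$ for which $r_m=2^mr_*$ lies in $[\gamma,1/64]$.
They satisfy $|m|\le\log_2(1/\gamma)$.
Apply Lemmas~\ref{lem:local} and~\ref{lem:chain} to each $r_m$, with $\delta'=2^{-|m|}\delta$.
This is permitted because $\gamma'\le\gamma\sqrt{1+|m|}\le1/2$.
The exceptional events have total probability at most
\[
\sum_{l\ge0}2Me^{-8\cdot4^lL}+3\delta\le4\delta .
\]
If $\sigma(\theta)\in[2\gamma,1/64]$, choose $m$ with $r_m\le\sigma(\theta)<2r_m$.
If $\gap(\theta)>8r_m^2$, the claim is immediate.
Otherwise $\theta\in\Theta(r_m)$, and Lemma~\ref{lem:chain} gives
\[
\sigma(\theta)^2-\frac{1+\eps}2\gap(\theta)\le CR\,2^m\sqrt{1+|m|}-\eps r_m^2-c_0r_m^4 .
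\]
For $m\le0$, the right side is at most $CR$.
For $m>0$, by~\eqref{eq:R}, it is at most $R(C2^m\sqrt{1+m}-c_04^m)$, which is also bounded by a universal multiple of $R$.
Adding the failure probability of $E$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $b<1/(9N)$.
Let $u$ be the constant update that equals $4$ on the labels seen in the validation set and $0$ elsewhere.
These labels have predicted mass at most $1/9$, so $\gap(\theta)\ge4-\log(1+e^4/9)>2$, and the inequality holds.

For the other parameters, apply Proposition~\ref{prop:region} to (R1) and (R3) with $\delta/18$ in place of $\delta$.
Apply it also to (R2) for every $M=2^l\ge K$, with $2^{-l}\delta/18$ in place of $\delta$.
The total failure probability is at most $\delta$.
Regions (R1) and (R3) give the claims with $\log(K/\delta)$ and $\log(N/\delta)$.
For $a>0$, region (R2) with $l=\lceil\log_2(1/a)\rceil$ gives the claim with $\log(1/(a\delta))$, because $\log(18\cdot4^l/\delta)\le C\log(1/(a\delta))$.
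\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:local}}

Define
\[
D_j(\theta)=jb+(K-j)a-1\quad(0\le j\le K),\qquad
\mathcal C_k=\{\theta:D_{k-1}(\theta)\le0\le D_k(\theta)\}\quad(k\in[K]).
\]
We have $D_{j+1}-D_j=b-a\ge0$ and $D_0\le0\le D_K$, so the cells $\mathcal C_k$ cover all parameters.
The cells $\mathcal C_1$ and $\mathcal C_2$ cover (R1), since $D_2\ge0$ there.
The next lemma shows that two scalar averages determine the predictor within a cell.

\begin{lemma}\label{lem:rigid}
Let $\theta,\theta'\in\mathcal C_k$ and $M\ge K$.
\begin{enumerate}
\item[(i)] If $k\le2$ or $a,a'\ge1/M$, then
$d(\theta,\theta')\le2M\bigl(|\tau_{k-1}(\theta)-\tau_{k-1}(\theta')|+|\tau_k(\theta)-\tau_k(\theta')|\bigr)$.
\item[(ii)] Suppose that $k<K$ and $D_k(\theta)=D_k(\theta')=0$.
If $k=1$ or $a,a'\ge1/M$, then $d(\theta,\theta')\le2M|\tau_k(\theta)-\tau_k(\theta')|$.
\end{enumerate}
\end{lemma}
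\begin{proof}
Assume $a\le a'$.
Fix $x$, sort $w=\exp g(x)$ in decreasing order, and put $p=f_\theta(x)$ and $p'=f_{\theta'}(x)$.
The sum in Lemma~\ref{lem:clip} is at most $1+D_{k-1}$ at $\lambda=a/w_k$ and at least $1+D_k$ at $\lambda=b/w_k$.
We can therefore choose $\lambda>0$ between these values.
With $\pi=p_k=\lambda w_k$, this gives
\[
p_i=\min\{b,\pi w_i/w_k\}\quad(i<k),\qquad p_i=\max\{a,\pi w_i/w_k\}\quad(i>k).
\]
The same formulas hold for $p'$ with $\pi'=p'_k$. Define
\[
U=\sum_{i<k}(p'_i-p_i),\qquad W=\sum_{i>k}(p'_i-p_i).
\]
Then $U+W=\pi-\pi'$, $PU=\tau_{k-1}(\theta')-\tau_{k-1}(\theta)$, and $PW=\tau_k(\theta)-\tau_k(\theta')$.
For (i), it suffices to bound $\TV(p,p')$ by a linear form in $(U,W)$ whose coefficients are independent of $x$ and at most $2M$ in absolute value.
Recall that $\TV(p,p')$ equals both the total increase and the total decrease of the coordinates.

\emph{Case $b\le b'$.}
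We have $\pi'\le\pi$, since otherwise $p'\ge p$ with strict inequality at $k$.
Also $p'_i\ge(\pi'/\pi)p_i$ for all $i$.
If $a\ge1/M$, then $\pi\ge1/M$, and
\[
\TV(p,p')\le1-\pi'/\pi\le M(U+W).
\]
If $k\le2$, let $Z$ be the total decrease over $i\ge k$.
These coordinates satisfy $p_i\le\pi$, so $Z\le K(U+W)$.
At most one coordinate remains, and it decreases by $\max\{-U,0\}\le Z-U$, because $U\le Z$.
Thus $\TV(p,p')\le2K(U+W)-U$.

\emph{Case $b\ge b'$.}
Suppose that $\pi'\le\pi$.
No coordinate $i\le k$ increases, so $U\le0$, and their total decrease is $W\ge\pi-\pi'$.
Each coordinate $i>k$ decreases by at most $p_i(1-\pi'/\pi)\le\pi-\pi'$. Hence
\begin{equation}
\TV(p,p')\le KW .
\label{eq:KW}
\end{equation}
Suppose instead that $\pi'>\pi$.
No coordinate $i\ge k$ decreases, so $W\ge0$, and their total increase is $-U\ge\pi'-\pi$.
For $i\le k$, we have $p'_i\le(\pi'/\pi)p_i$.
If $a\ge1/M$, the total increase over $i<k$ is therefore at most $\pi'/\pi-1\le-MU$.
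If $k\le2$, it is zero because $U<0$.
In both subcases, $W\ge0\ge U$ and $\TV(p,p')\le2M(W-U)$.
This proves (i).

For $k=1$, part (ii) follows from (i).
Let $a\ge1/M$.
The equations $D_k=0$ imply $b\ge b'$, so~\eqref{eq:KW} applies when $\pi'\le\pi$.
If $\pi'>\pi$, then $p_k<b$.
Since $D_k(\theta)=0$ means $\sum_{i\le k}(b-p_i)=\sum_{i>k}(p_i-a)$, we get $p_{k+1}>a$.
Consequently, $p'_{k+1}\ge(\pi'/\pi)p_{k+1}$ and $W\ge(\pi'/\pi-1)/M$.
The total increase is at most $W+\pi'/\pi-1\le(M+1)W$.
Thus $\TV(p,p')\le2MW$ for every $x$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
In (R3), take $\Theta(r)=\Theta$ and use~\eqref{eq:net} with $r\ge\gamma\ge1/N$.
Now consider (R1) or (R2), and put $\omega=r/K$.

\emph{Step 1: a soft indicator of the top $j$ classes.}
For $j\in[K-1]$ and $z\in\real^K$, let
\[
h^j(z)_i=\clip((z_i-t)/\omega,0,1),\qquad\text{with $t$ chosen so that }\sum_ih^j(z)_i=j .
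\]
By monotonicity in $t$, this vector is unique.
It is invariant under adding a constant to $z$.
If $z'-z\in[0,\rho]^K$, the threshold for $z'$ can be chosen in $[t,t+\rho]$, so each coordinate changes by at most $\rho/\omega$.
Hence the updates $p\mapsto\pm(\omega/2)h^j(\log p)$ belong to $\mathcal U$.

Subtract the indicator of the $j$ largest coordinates of $p$ from $h^j(\log p)$.
The difference sums to zero and has entries in $[-1,1]$.
It is supported on the coordinates where $h^j(\log p)$ is fractional, whose logarithms differ by at most $\omega$.
Subtracting the smallest such coordinate of $p$ in the inner product gives
\begin{equation}
|\langle h^j(\log p),p\rangle-T_j(p)|\le1-e^{-\omega}\le\omega .
\label{eq:soft}
\end{equation}

\emph{Step 2: the indicator survives clipping.}
Call $j\in[K-1]$ \emph{visible} at $\theta$ if $D_{j-1}(\theta)\le-r$ and $D_{j+1}(\theta)\ge r$.
In this case, the decreasingly sorted vector $p=f_\theta(x)$ satisfies
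\[
K(p_j-a)\ge\sum_{i\ge j}(p_i-a)\ge-D_{j-1},\qquad
K(b-p_{j+1})\ge\sum_{i\le j+1}(b-p_i)\ge D_{j+1}.
\]
Thus $\log p_j\ge\log a+\omega$ and $\log p_{j+1}\le\log b-\omega$, with $\log0=-\infty$.
The threshold for $\log p$ can therefore be chosen with $\log a\le t\le\log b-\omega$.
For such a threshold, clipping $z_i$ to $[\log a,\log b]$ does not change $\clip((z_i-t)/\omega,0,1)$.
By Lemma~\ref{lem:clip},
\begin{equation}
h^j(\log f_\theta(x))=h^j(g(x))\qquad\text{whenever $j$ is visible at $\theta$}.
\label{eq:visible}
\end{equation}
The right side does not depend on $\theta$.

\emph{Step 3: proof of (b).}
Let $t_j=P\,h^j(g(X))_Y$.
By Hoeffding's inequality, $|P_Nh^j(g(X))_Y-t_j|\le2r$ for all $j$, except with probability $2Me^{-8Nr^2}$.
Suppose that $\gap(\theta)\le8r^2$ and that $j$ is visible at $\theta$.
Apply the first part of Lemma~\ref{lem:gain} to the two updates of Step~1.
With~\eqref{eq:visible}, this yields
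\[
\bigl|P_N\bigl[h^j(g(X))_Y-\langle h^j(\log f_\theta(X)),f_\theta(X)\rangle\bigr]\bigr|
\le\frac{16r^2}\omega+\frac\omega{16}\le17Kr .
\]
By~\eqref{eq:soft}, \eqref{eq:E2}, and $\gamma\le r$, we obtain $|\tau_j(\theta)-t_j|\le C_1Kr$ for a universal $C_1$.
Thus (b) holds for the nonrandom set
\[
\Theta(r)=\{\theta\in\Theta:\ |\tau_j(\theta)-t_j|\le C_1Kr\text{ for every $j$ visible at $\theta$}\}.
\]

\emph{Step 4: proof of (a).}
We cover $\Theta(r)$ by $2K$ sets of $d$-diameter at most $CM^2r$.
Every value of $f_\theta$ is within total variation $\min\{-D_0,D_K\}$ of the uniform vector.
The parameters with $\min\{-D_0,D_K\}\le2Kr$ therefore form one such set.
Every other parameter has $D_0<-r$, $D_K>r$, and $b-a>4r$.
It falls into one of the following groups.
\begin{itemize}
\item For some $k\in[K]$, $D_{k-1}\le-r$ and $D_k\ge r$.
Each of $k-1$ and $k$ is visible or belongs to $\{0,K\}$.
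For fixed $k$, Lemma~\ref{lem:rigid}(i) gives the diameter bound.
\item For some $j\in[K-1]$, $|D_j|<r$, and either $j=1$ or the region is (R2).
Then $j$ is visible because $b-a>4r$.
Replace $b$ by $\tilde b=(1-(K-j)a)/j\in[1/K,1]$.
This makes $D_j=0$.
By~\eqref{eq:lip}, it moves the parameter by at most $Kr$ in $d$, and hence changes $\tau_j$ by at most $Kr$.
For fixed $j$, Lemma~\ref{lem:rigid}(ii) gives the diameter bound.
\item For some $2\le j\le K-1$, $|D_j|<r$, and the region is (R1).
Then $D_j\ge(2b-1)+a$ forces $a<r$ and $1\le2b<1+r$.
The diameter is at most $(K+1)r$ by~\eqref{eq:lip}.
\end{itemize}
On each of these sets, every $\tau_j$ varies by at most $CM^2r$.
Split the set by cells $\mathcal C_k$, using only $k\le2$ in (R1).
Split it further by squares of side $\zeta r/(4M)$ in the coordinates $(\tau_{k-1},\tau_k)$.
By Lemma~\ref{lem:rigid}(i), each piece has diameter at most $\zeta r$.
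There are at most $2K^2(1+CM^3/\zeta)^2\le(M/\zeta)^C$ pieces in total.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
\emph{Step 1: a concave problem.}
Let $\Lambda=32r\le1/2$.
Let $\mathcal F$ be the set of functions $\xi:\Delta^K\times[K]\to[-\Lambda,\Lambda]$ such that
\[
\sum_yp_y\xi(p,y)=0,\qquad|\xi(p,y)-\xi(q,y)|\le\Lambda\TV(p,q).
\]
This set is convex and compact in the sup norm.
For $\xi\in\mathcal F$, each coordinate $u_y(p)=\log(1+\xi(p,y))$ is bounded by $2\Lambda$ and is $2\Lambda$-Lipschitz in total variation.
Thus $u\in\mathcal U$ by~\eqref{eq:tv}, and $G_u=\log(1+\xi)$. It follows that
\begin{equation}
\gap(\theta)\ge P_N\log(1+\xi(f_\theta(X),Y))\qquad\text{for all $\theta$ and all }\xi\in\mathcal F .
\label{eq:bet}
\end{equation}
Let $\xi_\theta$ maximize $\Phi_\theta(\xi)=P\log(1+\xi(f_\theta(X),Y))$ over $\mathcal F$, and let $J(\theta)$ be the maximum.

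Suppose that $\sigma(\theta)\le2r$.
Let $\eta$ attain $\sigma(\theta)$, and put $u=s\eta$ with $s=4\sigma(\theta)\le8r\le1/8$.
Then $|G_u|\le s$.
Changing first the update and then the weights in its definition gives
\[
|G_u(p,y)-G_u(q,y)|\le(s+e^s-1)\TV(p,q)\le3s\TV(p,q).
\]
Since $3se^s\le4s\le\Lambda$, we have $e^{G_u}-1\in\mathcal F$.
Lemma~\ref{lem:gain} now gives
\begin{equation}
\tfrac12J(\theta)\ge\sigma(\theta)^2+c_0\sigma(\theta)^4\qquad\text{if }\sigma(\theta)\le2r .
\label{eq:J}
\end{equation}

\emph{Step 2: stability of the maximizer.}
Take any $\theta,\theta'$, and write $d=d(\theta,\theta')$.
On $\mathcal F$, we have $|\Phi_\theta-\Phi_{\theta'}|\le2\Lambda d$.
Hence $|J(\theta)-J(\theta')|\le2\Lambda d$ and $\Phi_\theta(\xi_{\theta'})\ge J(\theta)-4\Lambda d$.
The second derivative of $\log(1+t)$ is at most $-4/9$ on $[-1/2,1/2]$, so
\[
J(\theta)\ge\Phi_\theta\!\left(\frac{\xi_\theta+\xi_{\theta'}}2\right)
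\ge J(\theta)-2\Lambda d+\frac1{18}P\bigl[(\xi_\theta-\xi_{\theta'})(f_\theta(X),Y)^2\bigr].
\]
The last expectation is thus at most $36\Lambda d$.
Also,
\[
P\bigl[(\xi_{\theta'}(f_\theta(X),Y)-\xi_{\theta'}(f_{\theta'}(X),Y))^2\bigr]\le\Lambda^2d\le\Lambda d.
\]
Therefore, the functions $\varphi_\theta(x,y)=\log(1+\xi_\theta(f_\theta(x),y))$ satisfy
\begin{equation}
\|\varphi_\theta\|_\infty\le2\Lambda,\qquad
\|\varphi_\theta-\varphi_{\theta'}\|_{L_2(P)}\le14\sqrt{\Lambda\,d(\theta,\theta')}.
\label{eq:holder}
\end{equation}

\emph{Step 3: chaining.}
Let $l_*=\lceil\log_2(1/\gamma')\rceil$.
For $0\le l\le l_*$, take a $4^{-l}r$-net $\mathcal N_l$ of $\Theta(r)$ with $\log|\mathcal N_l|\le C(\log M+l)$.
For $\theta\in\mathcal N_l$ with $l\ge1$, define its increment as $\varphi_\theta-\varphi_{\theta^-}$, where $\theta^-$ is a nearest point of $\mathcal N_{l-1}$.
For $l=0$, the increment is $\varphi_\theta$.
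By~\eqref{eq:holder}, an increment at level $l$ has sup norm at most $Cr$ and $L_2(P)$ norm at most $Cr2^{-l}$.

Apply Bernstein's inequality and a union bound at level $l$, with failure probability $2^{-l-1}\delta'$.
Since $(\log(M/\delta')+l)/N\le C(1+l)\gamma'^2$, the empirical mean of every increment at that level is within $Cr(1+l)(2^{-l}\gamma'+\gamma'^2)$ of its expectation.
Summing over the levels, with probability at least $1-\delta'$,
\[
\max_{\theta_0\in\mathcal N_{l_*}}|(P_N-P)\varphi_{\theta_0}|\le Cr(\gamma'+l_*^2\gamma'^2)\le Cr\gamma'.
\]
Given $\theta\in\Theta(r)$, choose $\theta_0\in\mathcal N_{l_*}$ with $d(\theta,\theta_0)\le\gamma'$.
On $E$, inequality~\eqref{eq:E1} and $\gamma\le\gamma'$ give $d_N(\theta,\theta_0)\le C\gamma'$.
Using $\xi_{\theta_0}$ in~\eqref{eq:bet}, we obtain
\[
\gap(\theta)\ge P_N\varphi_{\theta_0}-2\Lambda d_N(\theta,\theta_0)\ge J(\theta_0)-Cr\gamma'\ge J(\theta)-Cr\gamma'.
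\]
Combining this with~\eqref{eq:J} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Preliminary}

Let $B\sim\mathrm{Bin}(N,q)$ with $q\in[1/4,3/4]$.
If $\ell\ge200$ and $v=\sqrt{\ell/(100N)}\le1/12$, then
\begin{equation}
\Pr(q-3v\le B/N\le q-v)\ge e^{-\ell/2}.
\label{eq:binomial}
\end{equation}
Indeed, the event contains at least $Nv$ values of $B$.
By Stirling's bounds, the value $k$ has probability at least $(2N)^{-1/2}e^{-N\KL(k/N\|q)}$, where $\KL$ is here the divergence between Bernoulli laws.
On the event, $\KL(k/N\|q)\le9v^2/(q(1-q))\le48v^2$.
The total probability is thus at least $\sqrt{\ell/200}\,e^{-0.48\ell}$.

\subsubsection{Proof of Part (i)}

\begin{proof}
Take $\ell=\log(1/\delta)$ and $v$ as above, and put $\beta=\min\{v/\eps,v^{1/3}/2\}$.
For sufficiently small $c$ and $\delta_0$, inequality~\eqref{eq:binomial} applies, $\beta\ge v$, and $\beta+v\le1/4$.
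Let $g\equiv0$ and $\Pr(Y=1)=1/2+\beta+v$.
Every $f_\theta$ equals $(1/2,1/2)$ and has smooth calibration error $\beta+v$.

With probability at least $\sqrt\delta>\delta$, the frequency $\hat q$ of label $1$ satisfies $\hat q-1/2\in[\beta-2v,\beta]\subseteq[-\beta,\beta]$.
In this case,
\[
\gap(\theta)\le\KL(\hat q\|1/2)\le\sum_{n\ge1}\frac{(2\beta)^{2n}}{2n(2n-1)}\le2\beta^2+2\beta^4 .
\]
Since $\eps\beta^2\le\beta v$ and $2\beta^4\le\beta v/4$, we conclude that
\[
(\beta+v)^2-\frac{1+\eps}2\gap(\theta)\ge\frac34\beta v\ge cR_\eps(\ell/N).\qedhere
\]
\end{proof}

\subsubsection{Proof of Part (ii)}

We construct one distribution on which $K/8$ different boxes give predictors that are miscalibrated in orthogonal directions.
Sampling noise will hide part of the error in one of these directions.

\begin{proof}
Put
\[
n=K/2,\qquad m_0=K/8,\qquad v=\sqrt{\frac{\log K}{100N}},\qquad\sigma=\frac12\min\{v/\eps,v^{1/3}\}.
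\]
For sufficiently large $K_0$, the assumptions $N\ge K^{13}$ and $\eps\le K^{-4}$ give
\begin{equation}
\sigma\le\frac1{24K^2},\qquad\frac{K^3}N\le\sigma v .
\label{eq:sizes}
\end{equation}

\emph{Step 1: the predictions.}
Identify the classes with $\mathbb Z_n\times\{\pm1\}$, and let $H$ be a Hadamard matrix of order $n$ with columns indexed by $\mathbb Z_n$.
For $m\in[m_0]$ and $t\in\mathbb Z_n$, define
\begin{align*}
A_m&=\{(j,H_{m,j}):j\in\mathbb Z_n\},\\
S_{m,t}&=\bigl(\{t,\dots,t+2m-1\}\times\{\pm1\}\bigr)\cup\{(t+2m,-H_{m,t+2m})\}.
\end{align*}
For $m<m_0$, the set $S_{m,t}$ is contained in both $S_{m+1,t}$ and $S_{m+1,t-1}$.
Let
\[
a_m=\frac{1-2\sigma(4m+1)}K,\qquad b_m=a_m+2\sigma,\qquad\theta_m=(a_m,b_m).
\]
Then $1/(2K)\le a_m\le1/K\le b_m\le2a_m$.
Let $p_{m,t}\in\Delta^K$ equal $b_m$ on $S_{m,t}$ and $a_m$ elsewhere.
The set $S_{m,t}$ has one more element outside $A_m$ than inside it, so $p_{m,t}(A_m)=1/2-\sigma$.
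Define $q_{m,t}\in\Delta^K$ by
\[
q_{m,t}(i)=\begin{cases}p_{m,t}(i)/(1-2\sigma),&i\in A_m,\\ p_{m,t}(i)/(1+2\sigma),&i\notin A_m.\end{cases}
\]
Then $q_{m,t}(A_m)=1/2$ and $|Kq_{m,t}(i)-1|\le6K\sigma\le1/(8n)$.

\emph{Step 2: the distribution.}
A class belongs to $S_{m,t}$ for $2m$ values of $t$ if it lies in $A_m$, and for $2m+1$ values otherwise.
Hence $\sum_tq_{m,t}(i)$ is constant on $A_m$ and on its complement.
Both sets have $n$ elements and $q_{m,t}$-mass $1/2$, so this sum equals $1/2$.
Therefore, $\mu_{m,i}(t)=2q_{m,t}(i)$ is a probability distribution on $\mathbb Z_n$, with $|n\mu_{m,i}(t)-1|\le1/(8n)$.

Fix $i$ and $m<m_0$, and write $\mu=\mu_{m,i}$ and $\nu=\mu_{m+1,i}$.
For $t=0,\dots,n-1$, let
\[
F_t=\frac1{2n}+\sum_{s=0}^{t-1}(\nu(s)-\mu(s)).
\]
Since $\|\nu-\mu\|_1\le1/(4n)$, we have $0\le F_t\le3/(4n)\le\mu(t)$.
Consider the kernel that moves from $t$ to $t-1$ with probability $F_t/\mu(t)$ and otherwise stays at $t$.
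It sends $\mu$ to $\nu$, because $\mu(t)-F_t+F_{t+1}=\nu(t)$ with indices modulo $n$.

Let $Y$ be uniform.
Given $Y=i$, let $X=(X_1,\dots,X_{m_0})$ be the Markov chain with initial law $\mu_{1,i}$ and these kernels.
Then $\Pr(X_m=t,Y=i)=q_{m,t}(i)/n$.
Thus $Y$ has conditional law $q_{m,t}$ given $X_m=t$.

The sets $S_{m,X_m}$ increase with $m$.
Define $g(X)_i=|\{m:i\in S_{m,X_m}\}|$.
The logits inside $S_{m,X_m}$ exceed those outside it by at least $1\ge\log(b_m/a_m)$.
Lemma~\ref{lem:clip} therefore gives $f_{\theta_m}(X)=p_{m,X_m}$.
Taking $\eta$ to be the constant indicator vector of $A_m$ shows that $\smCE_\cD(f_{\theta_m})\ge\sigma$ for every $m$.

\emph{Step 3: the empirical gaps.}
Let $\hat q_{m,t}$ be the empirical label distribution among the samples with $X_m=t$.
Summing over the observed values of $t$, put
\[
V_m=\sum_tP_N(X_m=t)\KL(\hat q_{m,t}\|q_{m,t}),\qquad Z_m=P_N(Y\in A_m)-\tfrac12 .
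\]
Every post-processing of $f_{\theta_m}$ is a function of $X_m$.
Among such functions, $\hat q_{m,X_m}$ has the smallest empirical cross-entropy. Hence
\begin{equation}
\gap(\theta_m)\le P_N\log\frac{q_{m,X_m}(Y)}{p_{m,X_m}(Y)}+V_m
=-\frac12\log(1-4\sigma^2)+Z_m\log\frac{1+2\sigma}{1-2\sigma}+V_m .
\label{eq:gapm}
\end{equation}
Condition on the counts of the values of $X_m$ and bound $\KL$ by the $\chi^2$ divergence.
This gives $\mathbb EV_m\le n(K-1)/N$.
By Markov's inequality, $\sum_mV_m\le K^3/N$ with probability at least $15/16$.

The events $\{Y\in A_m\}$ have probability $1/2$.
They are pairwise independent because the rows of $H$ are orthogonal, so the variables $Z_m$ are pairwise independent.
By~\eqref{eq:binomial} with $\ell=\log K$, we have $\Pr(Z_m\le-v)\ge K^{-1/2}$.
By Chebyshev's inequality, some $m$ satisfies $Z_m\le-v$ with probability at least $1-8/\sqrt K$.

With probability at least $1/2$, both events occur.
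For such an $m$, inequalities~\eqref{eq:gapm}, \eqref{eq:sizes}, and $8\sigma^3\le v$ give
\[
\gap(\theta_m)\le2\sigma^2+8\sigma^4-4\sigma v+\sigma v\le2\sigma^2-2\sigma v .
\]
Since $\eps\sigma\le v/2$, it follows that
\[
\smCE_\cD(f_{\theta_m})^2-\frac{1+\eps}2\gap(\theta_m)\ge\sigma v-\eps\sigma^2\ge\frac{\sigma v}2\ge cR_\eps\!\left(\frac{\log K}N\right).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\eps=0$ and $M_\theta\le1/a_0$.
Theorem~\ref{thm:lower}(i) gives the lower bound $c(\log(1/\delta)/N)^{2/3}$.
This suffices if $A=\min\{1/(2a_0),N^{1/13}\}$ is less than $2K_0$, because $\min\{1/a_0,N\}$ is then bounded by a constant.
Otherwise, apply Theorem~\ref{thm:lower}(ii) with the largest power of two $K\le A$.
It gives the lower bound $c(\log\min\{1/a_0,N\}/N)^{2/3}$.
The larger of the two lower bounds has the stated order.
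\end{proof}

\end{document}
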